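\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\bf Regression Mode Seeking with Smooth Level Sets via a Rank-Based Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local modes of a regression function are determined by its level sets, but the fast rates known for estimating them require the function itself to be smooth. We show that smooth level sets are enough. Let the regression function on $\R^d$ be an unknown increasing transformation, possibly discontinuous, of a Morse function of smoothness $\beta>2$. We give a rank-based algorithm that finds the number of modes and locates a peak of order $p$ at the rate $n^{-(\beta-1)/(2\beta+2p+d-4)}$. There is no logarithmic factor, the design density may be rough, and $p$ need not be known. If $2p+d>2$, the rate is minimax optimal, and the exact cost of not knowing $\beta$ is to replace $n$ by $n/\log\log n$. The case $\beta=3$, $p=2$ sharpens the bound of Qiao and Shehu for the regression mean shift and extends it to discontinuous regression functions.
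\end{abstract}

\section{Introduction}

The regression mean shift algorithm of Qiao and Shehu (2021) estimates the set $\cM$ of local modes of $r(x)=\E(Y|X=x)$ from i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\R^d\times\R$. Their main result (Theorems 3.2 and 3.3 there) assumes that $r$ is a Morse function and that both $r$ and the density $f$ of $X$ have three continuous derivatives. It states that, with probability at least $1-Ce^{-\tau}$, the estimator $\wh\cM$ with bandwidth $h$ has the correct cardinality and satisfies
\begin{align}\label{QS}
d_H(\cM,\wh\cM)\le C\Big(\sqrt{\frac{\tau\vee|\log h|}{nh^{d+2}}}+h^2\Big),
\end{align}
where $d_H$ is the Hausdorff distance. The best choice of $h$ gives the rate $(\log n/n)^{2/(d+6)}$.

Other results on mode estimation are of two kinds. The first kind assumes that the function is smooth, as in M\"uller (1985) and Ziegler (2002). For a strongly concave regression function of H\"older smoothness $\beta$, Tsybakov (1990) obtained the minimax rate $n^{-(\beta-1)/(2\beta+d)}$ with $f$ known. Akhavan et al.\ (2024) attained it up to a logarithmic factor with $f$ unknown. For densities, Klemel\"a (2005) adapted to unknown smoothness at a logarithmic cost.

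The second kind assumes that the function falls like $\|x-x_0\|^p$ around a mode $x_0$, and needs no derivatives. The rate is then $n^{-1/(2p+d)}$, in some results up to logarithms. See Jiang (2019) for regression with $p=2$, and Dasgupta and Kpotufe (2014), Arias-Castro et al.\ (2022) and Henneuse (2024) for densities. For a quadratic peak, giving up three derivatives thus lowers the exponent from $2/(d+6)$ to $1/(d+4)$.

An increasing transformation of $r$ does not move its modes. Qiao and Shehu use this fact, for a smooth transformation chosen by the statistician, to make the responses positive. It also suggests that the accuracy should depend on the smoothness of the level sets of $r$, and not on that of $r$. We therefore study the model
\begin{align}\label{model}
r=F\circ g,
\end{align}
where $g$ is an unknown smooth Morse function and the link $F$ is an unknown increasing function. Such an $r$ may have conical peaks, flat peaks, or jumps across a dense family of level surfaces. Estimation of a composite function as a whole, with a smooth link, was studied by Juditsky et al.\ (2009).

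Two difficulties arise in model (\ref{model}).
\begin{itemize}
\item[(1)] The proof of (\ref{QS}) compares the gradient and Hessian of an estimator with those of its target. Here the target may have no derivatives, and $g$ is not identifiable.
\item[(2)] A large jump of $F$ can dominate a local criterion of fit. Fitting one level surface very well may then be preferred to fitting all the others adequately.
\end{itemize}
For (1), we fit a local polynomial only to the \emph{order} that $r$ induces on the design points, and we remove the ambiguity in $g$ by a linear normalization. For (2), we compare polynomials two at a time, using only those pairs of design points that they order in opposite ways by a margin. The margin absorbs the approximation error, however large the jumps are. Our results are as follows, with
\begin{align}\label{rho}
\rho(\beta,p)=\frac{\beta-1}{2\beta+2p+d-4}.
\end{align}
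\begin{itemize}
\item[1.] We prove a bound of the form (\ref{QS}) in model (\ref{model}), without the term $|\log h|$, for all $\beta>2$ and $p>0$. Neither $r$ nor $f$ has to be continuous (Theorem~\ref{main}).
\item[2.] One estimator, depending on neither $p$ nor $\tau$, has error $O((\tau/n)^{\rho(\beta,p)})$ with probability at least $1-Ce^{-\tau}$ (Theorem~\ref{adaptp}). This is optimal in $n$ and $\tau$ when $2p+d>2$ (Theorem~\ref{lower}).
\item[3.] If $\beta$ is also unknown, the optimal rate in probability is $(\log\log n/n)^{\rho(\beta,p)}$ (Theorem~\ref{adaptbeta}). In the setting of (\ref{QS}), this is still faster than what (\ref{QS}) gives with its best bandwidth.
\end{itemize}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} gives the error bound for a fixed bandwidth and the lower bound, and Section~\ref{sec:bw} treats data-driven bandwidths. Examples and limitations are discussed in Sections~\ref{sec:ex} and~\ref{sec:disc}. All proofs are in Section~\ref{sec:proofs}.

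\section{Rank-Based Mode Seeking Algorithm}\label{sec:alg}

We look for the modes in a given compact set $\cX\subset\R^d$. Fix $2<\beta_0\le\beta_1$ such that the smoothness $\beta$ lies in $[\beta_0,\beta_1]$. If $\beta$ is known, take $\beta_0=\beta_1=\beta$. Let $k$ be the largest integer strictly less than $\beta_1$, and put $\ell=\log n$. We write $\cB(z,b)$ for the closed ball with center $z$ and radius $b$, and $\cB=\cB(0,1)$. A number is \emph{dyadic} if it is an integer power of $2$. Ties are broken by any fixed rule.

\paragraph{Pilot points.} This stage uses the first $\lfloor n/2\rfloor$ observations. Let $\bar Y(z,b)$ be the average of their responses over $X_i\in\cB(z,b)$, or zero if there is no such point. Let $\cG=n^{-2}\mathbb{Z}^d$, and let $b_0$ be the largest dyadic number not exceeding $\ell^{-3}$.
\begin{itemize}
\item[(i)] Call $z\in\cG\cap\cX$ a candidate if it maximizes $\bar Y(\cdot,b_0)$ over $\cG\cap\cB(z,1/\ell)$. Keep a maximal set of candidates whose mutual distances exceed $1/\ell$.
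\item[(ii)] For each point $z$ that is kept, and for $b=b_0/2,b_0/4,\dots$ as long as $b\ge1/n$, replace $z$ by a maximizer of $\bar Y(\cdot,b)$ over $\cG\cap\cB(z,\ell b)$.
\end{itemize}
Denote the resulting points by $z_1,\dots,z_{\wh m}$. Step (ii) is a version of the multiscale search of Arias-Castro et al.\ (2022).

\paragraph{Rank-based fit.} This stage uses the remaining observations, a center $z$, a bandwidth $h$ and a margin $\eta>0$. Let $\cV$ be the span of the monomials in $u\in\R^d$ of degree at most $k$, other than $1,u_1^2,u_1^4,\dots$. With $e_1$ the first coordinate vector,
\begin{align}\label{odd}
v(-te_1)=-v(te_1),\qquad v\in\cV,\ t\in\R.
\end{align}
Let $|v|$ be the largest absolute coefficient of $v$, and put $K=k\dim\cV$, so that $\|\nabla v\|\le K|v|$ on $\cB$. The polynomials to be compared form the finite set
\[
\cQ=\big\{-u_1^2+v:\ v\in\cV,\ |v|\le\ell,\ \text{all coefficients of $v$ are in }(\eta/K)\mathbb{Z}\big\}.
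\]
For the observations with $X_i\in\cB(z,h)$, put $U_i=(X_i-z)/h$. Write $i\succ_q i'$ if $q(U_i)-q(U_{i'})>\eta\|U_i-U_{i'}\|$, and define
\begin{align}\label{T}
T(q,q')=\sum_{i,i'}(Y_i-Y_{i'})\,\mathbf 1\{i\succ_q i',\ i'\succ_{q'}i\}.
\end{align}
Then $T(q',q)=-T(q,q')$, and a positive value of $T(q,q')$ is evidence for $q$ against $q'$. Let $\wh q$ minimize
\[
\Delta(q)=\max\{|q'-q|:\ q'\in\cQ,\ T(q,q')\le0\}
\]
over $\cQ$, and set
\begin{align}\label{xhat}
\wh x(z,h,\eta)=z+h\operatorname*{arg\,max}_{u\in\cB}\wh q(u),\qquad
\wh\cM=\{\wh x(z_j,h,\eta):\ 1\le j\le\wh m\}.
\end{align}
We need only the following property of $\wh q$.

\begin{lemma}\label{select}
Let $q_0\in\cQ$ and $\zeta>0$. If $T(q_0,q)>0$ for all $q\in\cQ$ with $|q-q_0|\ge\zeta$, then $|\wh q-q_0|<\zeta$.
\end{lemma}

\begin{remark}
Without the margin and in the absence of ties, $T(q,q')$ is the difference between the values at $q$ and $q'$ of $\sum_iY_i\operatorname{rank}(q(U_i))$. This is the criterion of Cavanagh and Sherman (1998) for linear index models, which builds on Han (1987). Minimizing $\Delta$ is the Le Cam--Birg\'e method of turning tests into an estimator; see Birg\'e (2006).
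\end{remark}

\section{Theoretical Analysis of the Mode Estimators}\label{sec:theory}

Let $\cX^\delta$ be the closed $\delta$-neighborhood of $\cX$, and let $k_\beta$ be the largest integer strictly less than $\beta$. Extending the notation of Qiao and Shehu to real $s$, we write $\gamma_{n,h}^{(s)}=(nh^{d+2s})^{-1/2}$. The assumptions involve two constants, $\delta>0$ and $L\ge2$.

\medskip
Assumption {\bf A1}: $1/L\le f\le L$ on $\cX^\delta$.

\medskip
Assumption {\bf A2}: $r=F\circ g$ on $\cX^\delta$. On this set the derivatives of $g$ of order at most $k_\beta$ are bounded by $L$, and those of order $k_\beta$ are H\"older continuous with exponent $\beta-k_\beta$ and constant $L$. The link $F:\R\to\R$ satisfies $F(t)-F(s)\ge(t-s)^L/L$ whenever $0<t-s\le1$.

\medskip
Assumption {\bf A3}: If $x\in\cX$ and $\|\nabla g(x)\|\le1/L$, then $\cB(x,1/L)\subset\cX$ and all eigenvalues of $\nabla^2g(x)$ have absolute value at least $1/L$.

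\medskip
Assumption {\bf E}: $\E[\exp\{s(Y-r(X))\}\,|\,X]\le\exp(Ls^2)$ for all $s\in\R$.

\medskip
By compactness, {\bf A3} holds for some $L$ if $g$ is a Morse function with no critical point on the boundary of $\cX$. Since $F$ is strictly increasing, $r$ and $g$ have the same local modes in $\cX$. We denote their set by $\cM=\{x_1,\dots,x_m\}$ and assume that it is nonempty. The shape of the $j$th peak is described by the nondecreasing function
\[
D_j(t)=F(g(x_j))-F(g(x_j)-t^2),\qquad t\ge0.
\]

Assumption {\bf P}: For each $j$ there is $p_j\in[1/L,L]$ such that $D_j(t)-D_j(t/L)\ge t^{p_j}/L$ for $0<t\le1/L$.

\medskip
Assumption {\bf P$'$}: Assumption {\bf P} holds, and also $D_j(t)\le Lt^{p_j}$ for $0<t\le1/L$.

\medskip
If $r(x_j)-r(x)$ is of exact order $\|x-x_j\|^{p_j}$ near $x_j$, then {\bf P$'$} holds for large $L$. Assumption {\bf P} is one-sided. For example, it holds with $p_j=2$ and large $L$ for \emph{every} link whose difference quotients are bounded below by a positive constant.

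In the upper bounds, all constants depend only on $d,\beta_0,\beta_1,L,\delta$ and $\cX$. The first result says that the pilot stage counts the modes correctly.

\begin{lemma}\label{pilot}
Under {\bf A1}--{\bf A3}, {\bf E} and {\bf P}, there is $n_0$ such that for $n\ge n_0$ the following holds with probability at least $1-n^{-3}$: $\wh m=m$ and, after relabeling,
\[
\|z_j-x_j\|\le3\ell\,(\ell^3/n)^{1/(d+2p_j)},\qquad j=1,\dots,m.
\]
\end{lemma}

The next theorem is our counterpart of (\ref{QS}).

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A3}, {\bf E} and {\bf P}, and let $p=\max_jp_j$. There are constants $C_0,C_1,C,n_0\ge1$ with the following property. Let $n\ge n_0$, $\tau\ge1$ and
\begin{align}\label{cond}
C_0h^{\beta-2}\vee\gamma_{n,h}^{(p)}\le\eta\le\ell^{-C_0}.
\end{align}
Then, with probability at least $1-Ce^{-\tau}-n^{-2}$, the set $\wh\cM$ has exactly $m$ elements and
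\begin{align}\label{mainbound}
d_H(\cM,\wh\cM)\le C_1\big(h\eta+\sqrt\tau\,\gamma_{n,h}^{(p-1)}\big).
\end{align}
If {\bf P$'$} holds with all $p_j=p$, then $C_0h^{\beta-2}$ may be replaced by $h^{\beta-2}$ in (\ref{cond}).
\end{theorem}

\begin{remark}\label{compare}$\;$\\
a). With the smallest permitted $\eta$, the bound is $C(h^{\beta-1}+\sqrt\tau\gamma_{n,h}^{(p-1)})$. For $h=n^{-1/(2\beta+2p+d-4)}$ it becomes $C\sqrt\tau\,n^{-\rho(\beta,p)}$.\\
b). Bounded responses satisfy {\bf E}. Suppose instead that $Y=r(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has an arbitrary law. Following Qiao and Shehu, apply the algorithm to $\xi(Y_i)$, with $\xi$ the logistic function. The regression function becomes $\Xi\circ F\circ g$, where $\Xi(s)=\E\xi(s+\epsilon)$ has a positive continuous derivative. Only the values of the link on a compact interval matter, and it may be continued linearly outside. Hence {\bf E} holds, and {\bf A2}, {\bf P} and {\bf P$'$} are preserved with the same exponents and a larger $L$.\\
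c). By b), the hypotheses of either theorem behind (\ref{QS}) imply ours for small $\delta$ and large $L$, with $g=r$, $\beta=3$, and {\bf P$'$} with $p_j=2$. The choice $h=\eta=n^{-1/(d+6)}$ involves no unknown constant and gives $d_H(\cM,\wh\cM)\le C\sqrt\tau\,n^{-2/(d+6)}$.
\end{remark}

For the lower bound, let $\mathcal R(\beta,p)$ be the class of functions $r$ satisfying {\bf A2}, {\bf A3} and {\bf P$'$} with all $p_j=p$.

\begin{theorem}\label{lower}
Suppose that $\cX$ has nonempty interior, {\bf A1} holds, and $Y-r(X)$ is standard normal and independent of $X$. Let $p>0$ satisfy $2p+d>2$, and let $L$ be large enough. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, $1\le\tau\le2\ell$ and every estimator $\wt\cM$,
\[
\sup_{r\in\mathcal R(\beta,p)}\PP_r\Big(d_H(\cM,\wt\cM)\ge c(\tau/n)^{\rho(\beta,p)}\Big)\ge\tfrac14e^{-\tau}.
\]
\end{theorem}

The condition $2p+d>2$ always holds when $d\ge2$. The proof uses a single power link, so the minimax rate is the same as if that link and $f$ were known.

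\section{Bandwidth Selection}\label{sec:bw}

We choose a separate bandwidth for each pilot point by comparing estimates across bandwidths, in the manner of Lepski (1990).

First let $\beta$ be known. Put $\eta(h)=C_0h^{\beta-2}$, and let $\cH$ be the set of dyadic $h\ge1/n$ with $\eta(h)\le\ell^{-C_0}$. Write $\wh x_j(h)=\wh x(z_j,h,\eta(h))$. Let $\wh h_j$ be the \emph{smallest} $h\in\cH$ such that
\begin{align}\label{rule1}
\|\wh x_j(h)-\wh x_j(h')\|\le4C_1h'\eta(h')\quad\text{for all }h'\in\cH,\ h'\ge h.
\end{align}
This rule involves neither the $p_j$ nor $\tau$.

\begin{theorem}\label{adaptp}
Under {\bf A1}--{\bf A3}, {\bf E} and {\bf P}, there are $C,n_0$ such that for $n\ge n_0$ and $1\le\tau\le2\ell$, with probability at least $1-Ce^{-\tau}$, we have $\wh m=m$ and
\[
\|\wh x_j(\wh h_j)-x_j\|\le C(\tau/n)^{\rho(\beta,p_j)},\qquad j=1,\dots,m.
\]
\end{theorem}

Now let $\beta\in[\beta_0,\beta_1]$ be unknown. We estimate the height of the peak within a window and use it to set the margin. Let $h^\flat$ be the largest dyadic number not exceeding $h/\ell$, and put
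\[
A_j(h)=\bar Y(z_j,h^\flat)-\bar Y(z_j,h),\qquad
\eta_j(h)=\frac1{A_j(h)}\sqrt{\frac{\log\ell}{nh^d}},
\]
with $\eta_j(h)=\infty$ if $A_j(h)\le0$. Let $\cH_j$ consist of the terms of $b_0,b_0/2,\dots$ that precede the first one with $\eta_j(h)>\ell^{-C_0}$. Write $\wt x_j(h)=\wh x(z_j,h,\eta_j(h))$. Let $\wt h_j$ be the \emph{largest} $h\in\cH_j$ such that
\begin{align}\label{rule2}
\|\wt x_j(h)-\wt x_j(h')\|\le C_2h'\eta_j(h')\quad\text{for all }h'\in\cH_j,\ h'\le h.
\end{align}
If $\cH_j$ is empty, report $z_j$.

\begin{theorem}\label{adaptbeta}
Let $\beta_0<\beta_1$.
\begin{itemize}
\item[(1)] There are $C_2,C,n_0$ such that the following holds for $n\ge n_0$ and every $\beta\in[\beta_0,\beta_1]$. Under {\bf A1}--{\bf A3}, {\bf E} and {\bf P$'$}, with $2p_j+d\ge2$ for all $j$, we have with probability at least $1-C/\ell$ that $\wh m=m$ and
\[
\|\wt x_j(\wt h_j)-x_j\|\le C\Big(\frac{\log\log n}{n}\Big)^{\rho(\beta,p_j)},\qquad j=1,\dots,m.
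\]
\item[(2)] In the setting of Theorem~\ref{lower}, there is $c>0$ such that, for large $n$ and every estimator $\wt\cM$,
\[
\sup_{\beta\in[\beta_0,\beta_1]}\ \sup_{r\in\mathcal R(\beta,p)}\PP_r\Big(d_H(\cM,\wt\cM)\ge c\Big(\frac{\log\log n}{n}\Big)^{\rho(\beta,p)}\Big)\ge\frac12.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Like (\ref{QS}), these are bounds in probability. They do not conflict with the logarithmic cost of adaptation under moment risks. Cai and Low (2006) showed for linear functionals that adaptation is cheaper in probability than in mean square. An iterated logarithm also appears in adaptive testing (Spokoiny, 1996).
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{Discontinuous regression functions.} Let $F(t)=t+\sum_ia_i\mathbf 1\{t\ge t_i\}$, where the $a_i>0$ are summable and the $t_i$ are dense in $\R$. Then $r$ has discontinuities in every open subset of $\cX$. Assumption {\bf P} holds with $p_j=2$ whatever the jump sizes. The modes are therefore estimated at the rate $n^{-(\beta-1)/(2\beta+d)}$ that Tsybakov (1990) obtained for smooth functions.

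\paragraph{Sharp and flat peaks.} Let $r=r(x_j)-(g(x_j)-g)^{p/2}$ near $x_j$. For $p=1$ the peak is a cone, and for $p=4$ the Hessian of $r$ vanishes at the mode. Neither case is covered by (\ref{QS}). The exponent $\rho(\beta,p)$ exceeds $1/(2p+d)$ whenever $2p+d>2$, and it tends to $1/2$ as $\beta\to\infty$, however flat the peak is. For $d=2$ and $\beta=3$ the rates are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $p=1$ & $p=2$ & $p=4$\\ \hline
Order of the peak only & $n^{-1/4}$ & $n^{-1/6}$ & $n^{-1/10}$\\
Theorem~\ref{adaptp} & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/6}$
\end{tabular}
\end{center}

\section{Discussions}\label{sec:disc}

In model (\ref{model}) the optimal rate is determined by the smoothness of the level sets and the order of the peak. Our bounds concern a new estimator, and they do not sharpen (\ref{QS}) for the mean shift iteration itself. The estimator can be computed by exhaustive search in time polynomial in $n$, but the degree grows with $d$ and $\beta_1$, and we make no claim about its practical performance. The constants in the rules of Section~\ref{sec:bw} depend on $L$. Optimality is not claimed when $d=1$ and $p\le1/2$. Peaks with different orders in different directions, such as that of $-u_1^2-u_2^4$, lie outside the model.

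\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large. Unnumbered constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All $o(1)$ terms are uniform under the assumptions.

We use Bernstein's inequality for $U$-statistics (Hoeffding, 1963, Section 5) in the following form. Let $U_1,\dots,U_N$ be i.i.d.\ with $N\ge2$, let $0\le\varphi\le\Lambda$, and let $V$ be the average of $\varphi(U_i,U_{i'})$ over $i\ne i'$. Then, for an absolute constant $c$,
\begin{align}\label{ustat}
\PP(|V-\E V|\ge a/2)\le2\exp(-cNa/\Lambda)\quad\text{for all }a\ge\E V.
\end{align}

\subsection{Proof of Lemma~\ref{select}}
\begin{proof}
The hypothesis gives $\Delta(q_0)<\zeta$. If $|q-q_0|\ge\zeta$, then $T(q,q_0)<0$, so $\Delta(q)\ge\zeta$. Such a $q$ cannot minimize $\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{pilot}}
\begin{proof}
By {\bf A2} and {\bf A3}, the eigenvalues of $-\nabla^2g$ lie in $[c,C]$ on a ball of fixed radius about each mode. Hence the modes are at least $c$ apart, $m\le C$, and on these balls
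\begin{align}\label{quad}
g(x_j)-g(x)\asymp\|x-x_j\|^2.
\end{align}
Let $\bar r(z,b)$ be defined like $\bar Y(z,b)$, with $r(X_i)$ in place of $Y_i$. Let $\Omega$ be the event that, for all $z\in\cG\cap\cX^{\delta/2}$ and all dyadic $b\le b_0$ with $nb^d\ge\ell^2$, the ball $\cB(z,b)$ contains between $cnb^d$ and $Cnb^d$ points of the first half of the sample, and
\begin{align}\label{Omega}
|\bar Y(z,b)-\bar r(z,b)|\le\ell(nb^d)^{-1/2}.
\end{align}
By Chernoff's bound and {\bf E}, each of these at most $n^C$ requirements fails with probability at most $Ce^{-c\ell^2}$. Thus $\PP(\Omega)\ge1-n^{-3}$. We work on $\Omega$.

{\bf Step 1.} Put $s=1/(2\ell)$, and let $z\in\cX$ be at distance more than $s$ from $\cM$. We claim that $g(z')\ge g(z)+cs^2$ for some $z'\in\cB(z,s)$.

If $\|\nabla g(z)\|\ge s/(4L)$, take a step of length $cs$ along the gradient. Otherwise {\bf A3} applies at $z$. If all eigenvalues of $\nabla^2g(z)$ were at most $-1/L$, then $g\le g(z)+s^2/(4L)-s^2/(2L)+o(s^2)<g(z)$ on the boundary of $\cB(z,s)\subset\cX$. This ball would then contain a mode, a contradiction. So some eigenvalue is at least $1/L$. A step of length $s$ along its eigenvector, signed so that the linear term is nonnegative, proves the claim.

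Let $z''\in\cG$ be nearest to $z'$. As $b_0=o(s^2)$, every value of $g$ on $\cB(z'',b_0)$ exceeds every value on $\cB(z,b_0)$ by $cs^2$. By {\bf A2}, the corresponding gap for $r$ is at least $c\ell^{-2L}$, which dominates the error in (\ref{Omega}). Hence all candidates lie within $s$ of $\cM$.

{\bf Step 2.} Fix $j$, write $p=p_j$, and let $z^\circ\in\cG$ be nearest to $x_j$. Let $b\le b_0$ be dyadic with $nb^{d+2p}\ge\ell^3$. We claim that
\begin{align}\label{beat}
\bar Y(z^\circ,b)>\bar Y(z,b)\quad\text{for all }z\in\cG\text{ with }\ell b/4\le\|z-x_j\|\le2/\ell.
\end{align}
By (\ref{quad}), there is a constant $C'$ such that $r\ge r(x_j)-D_j(C'b)$ on $\cB(z^\circ,b)$. For large $n$ we also have $r\le r(x_j)-D_j(LC'b)$ on $\cB(z,b)$. By {\bf P}, these two bounds differ by at least $cb^p>2\ell(nb^d)^{-1/2}$, which proves (\ref{beat}).

Take $b=b_0$. By (\ref{beat}), every candidate within $s$ of $x_j$ is within $\ell b_0/4$ of it. A maximizer of $\bar Y(\cdot,b_0)$ over $\cG\cap\cB(x_j,2/\ell)$ is also that close to $x_j$, so it is a candidate. Therefore exactly one point is kept for each mode.

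{\bf Step 3.} Suppose that $\|z-x_j\|\le\ell b/2$ before the update at scale $b$, where $nb^{d+2p}\ge\ell^3$. Then $z^\circ\in\cB(z,\ell b)$, and (\ref{beat}) gives $\|z-x_j\|\le\ell b/4$ after the update. By induction this holds down to the smallest such dyadic number $b_*\le2(\ell^3/n)^{1/(d+2p)}$. The later updates move $z$ by at most $\ell b_*$ in total, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Fix a mode $x_0\in\cM$ with peak function $D$, a bandwidth $h\le1/\ell$, and a center $z$ with $\|z-x_0\|\le h/\ell$. Put $u_0=(x_0-z)/h$, $H=-\frac12\nabla^2g(x_0)$ and $\|u\|_H=(u^THu)^{1/2}$. For $u\in\cB$ and $t\ge0$, define
\[
R(u)=h^{-1}\{g(x_0)-g(z+hu)\}^{1/2},\qquad\Psi(t)=D(ht).
\]
Then
\begin{align}\label{radial}
r(z+hu)=r(x_0)-\Psi(R(u)).
\end{align}
The next lemma shows that $R$ behaves like a radial coordinate, and that some member of $\cQ$ has nearly the right level sets.

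\begin{lemma}\label{normal}
Under {\bf A2} and {\bf A3}, the following hold for large $n$ and $0<\eta\le1$.
\begin{itemize}
\item[(1)] $R$ is $C$-Lipschitz and $R(u)=\|u\|_H+o(1)$ on $\cB$. Along each ray from $u_0$, the derivative of $R$ lies in $[c,C]$. In particular $R(u)\asymp\|u-u_0\|$.
\item[(2)] There are a function $\wt g$ on $\cB$, a polynomial $q_0\in\cQ$ and a constant $C_3$ such that
\begin{align}
&\wt g(u)-\wt g(u')=a(u,u')\{R(u')^2-R(u)^2\}\quad\text{with }c\le a(u,u')\le C,\label{order}\\
&\sup_{\cB}\|\nabla\wt g-\nabla q_0\|\le\eta_0:=C_3h^{\beta-2}+\eta/2.\label{approx}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
(1) The function $R^2$ and its gradient vanish at $u_0=o(1)$, and its Hessian is $2H+o(1)$. Hence $R^2=\|u\|_H^2+o(1)$. At distance $t$ from $u_0$ we have $R^2\asymp t^2$, while both $\|\nabla R^2\|$ and the radial derivative of $R^2$ are of order $t$. Now use $\nabla R=\nabla R^2/(2R)$.

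(2) Let $J=\lfloor k_\beta/2\rfloor\ge1$. The Taylor coefficients $\alpha_0,\dots,\alpha_{k_\beta}$ of $t\mapsto g(z+te_1)-g(x_0)$ at zero are bounded. Moreover $\alpha_0,\alpha_1=o(1)$ and $\alpha_2=-H_{11}+o(1)$. For $0\le l,i\le J$, let $\Gamma_{li}$ be the coefficient of $t^{2l}$ in the $i$th power of this function. If $l\le i$, every product of $i$ coefficients whose indices sum to $2l$ contains $\alpha_0$ or $\alpha_1$, except for $\alpha_2^i$ when $l=i$. Thus $\Gamma$ differs by $o(1)$ from a bounded lower triangular matrix with diagonal entries $(-H_{11})^i$.

It follows that the system $\Gamma(a_0,\dots,a_J)^T=(0,-1,0,\dots,0)^T$ has a bounded solution, with $a_1=1/H_{11}+o(1)$. Put
\[
G(s)=\sum_{i=0}^Ja_i(s-g(x_0))^i,\qquad\wt g(u)=h^{-2}G(g(z+hu)).
\]
On the interval $g(\cB(z,h))$ we have $G'=1/H_{11}+o(1)$, which gives (\ref{order}).

Let $q_*$ be the Taylor polynomial of $\wt g$ at zero of degree $k_\beta$. By the choice of $G$, we have $q_*\in-u_1^2+\cV$. Its coefficients are bounded; for the linear ones this uses $\|\nabla g(z)\|\le Ch$. The function $G\circ g$ has bounded H\"older norm of order $\beta$ on $\cB(z,h)$, so $\|\nabla\wt g-\nabla q_*\|\le C_3h^{\beta-2}$ on $\cB$. Rounding the coefficients of $q_*+u_1^2$ to $(\eta/K)\mathbb Z$ changes the gradient by at most $\eta/2$ and yields $q_0$.
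\end{proof}

Since $\|u-u'\|\le C\{R(u)+R(u')\}$, it follows from (\ref{order}) that, for $u,u'\in\cB$ and $s>0$,
\begin{align}\label{thin}
|\wt g(u)-\wt g(u')|\le s\|u-u'\|\quad\Longrightarrow\quad|R(u)-R(u')|\le Cs.
\end{align}

We now fix $C_0\ge\max\{2C_3,\ 2d+4L+4,\ L(\beta_1-2)\}$. For $p\in[1/L,L]$ and large $n$, this ensures that
\begin{align}
h^{\beta-2}\le\ell^{-C_0}\quad&\Longrightarrow\quad h\le1/\ell\ \text{ and }\ h^{-2p}\ge\ell^2,\label{small}\\
nh^{d+2p}\ge\ell^{C_0}\quad&\Longrightarrow\quad3\ell(\ell^3/n)^{1/(d+2p)}\le h/\ell.\label{center}
\end{align}

\begin{proposition}\label{local}
Assume {\bf A1}--{\bf A3} and {\bf E}. Let $z,h,\eta$ be nonrandom with $\|z-x_0\|\le h/\ell$. Suppose that either
\begin{itemize}
\item[(a)] {\bf P} holds at $x_0$ with exponent $p$, and (\ref{cond}) holds; or
\item[(b)] {\bf P$'$} holds at $x_0$ with exponent $p$, and $h^{\beta-2}\vee\gamma_{n,h}^{(p)}\le\eta\le\ell^{-C_0}$.
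\end{itemize}
Then there are $C_1,C\ge1$ such that, for large $n$ and all $\tau\ge1$,
\[
\PP\Big(\|\wh x(z,h,\eta)-x_0\|>C_1\big(h\eta+\sqrt\tau\gamma_{n,h}^{(p-1)}\big)\Big)\le Ce^{-\tau}+n^{-3}.
\]
\end{proposition}

\begin{proof}
Write $\gamma=\gamma_{n,h}^{(p)}$. In both cases $\eta_0\le C\eta$, and in case (a) we have $\eta_0\le\eta$. Since $\eta\ge n^{-1/2}$, the set $\cQ$ has at most $n^C$ elements. Call an event \emph{negligible} if its probability is at most $n^Ce^{-c\ell^2}$. A union of at most $n^C$ such events, with common constants, is again negligible.

Outside a negligible event, the number $N$ of second-half observations in $\cB(z,h)$ satisfies $N\asymp nh^d$. We condition on which observations these are. They are then i.i.d., and $U_i$ has a density between $c$ and $C$ on $\cB$. By (\ref{small}),
\begin{align}\label{Neta}
N\eta^2\ge cnh^d\gamma^2=ch^{-2p}\ge c\ell^2.
\end{align}
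Put $R_i=R(U_i)$. Polar coordinates about $u_0$ and Lemma~\ref{normal}(1) show that $R_i\le C$ and that $R_i$ has a density bounded by $C$.

Let $M$ be a large constant. Consider $q=q_0+v\in\cQ$ with $|v|\ge M\eta$, and put $\sigma=|v|\wedge1$. Then $v\in\cV$, and $\sigma\ge M\eta$ for large $n$. Let $\mathcal S$ be the set of pairs $(i,i')$ with $i\succ_{q_0}i'$ and $i'\succ_qi$. By (\ref{radial}), the mean of $T(q_0,q)$ given the design is
\begin{align}\label{signal}
S(q)=\sum_{(i,i')\in\mathcal S}\{\Psi(R_{i'})-\Psi(R_i)\}.
\end{align}

{\bf Step 1.} We find levels at which $\Psi$ increases and on which $v$ is far from constant. Precisely, there are constants $c_1,c_2>0$, balls $W,W'\subset\cB$ and an interval $[t_1,t_2]$ of length at most $c_2$ such that:
\begin{itemize}
\item[(i)] $v(u')-v(u)\ge c_1|v|$ and $R(u)\ge c$ for all $u\in W$, $u'\in W'$;
\item[(ii)] the measures $\PP(R_i\in\cdot\,,U_i\in W)$ and $\PP(R_i\in\cdot\,,U_i\in W')$ have densities at least $c$ on $[t_1-2c_2,t_1+2c_2]$;
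\item[(iii)] $\Lambda:=\Psi(t_2)-\Psi(t_1)\ge ch^p$.
\end{itemize}
The balls and the interval depend on $v$, but the constants do not.

Choose a constant $t_*\in(0,1]$ with $\{\|u\|_H\le t_*\}\subset\cB(0,1/2)$. The intervals $I_l=[t_*L^{-2l-1},t_*L^{-2l}]$, $l=0,\dots,k$, are at least $c$ apart. By {\bf P}, the function $\Psi$ increases by at least $ch^p$ across each of them.

By equivalence of norms on $\cV$, there is $\theta$ with $\|\theta\|_H=1$ and $\max_{0\le t\le1}|v(t\theta)|\ge c|v|$. The polynomial $t\mapsto v(t\theta)$ has degree at most $k$. Lagrange interpolation, with one node in each $I_l$, gives
\[
\max_{0\le t\le1}|v(t\theta)|\le C\max_l\min_{t\in I_l}|v(t\theta)|.
\]
Hence there is $l$ such that $|v(t\theta)|\ge c|v|$ for all $t\in I_l$.

Fix $t\in I_l$. By (\ref{odd}), $v$ takes opposite values at the two points $\pm te_1/\|e_1\|_H$. Comparing $t\theta$ with the appropriate one, we obtain $w,w'$ with $\|w\|_H=\|w'\|_H=t$ and $v(w')-v(w)\ge c|v|$. Since $\|\nabla v\|\le K|v|$, balls $W,W'$ of a small constant radius about $w,w'$ satisfy (i).

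By Lemma~\ref{normal}(1), $R(w)=t+o(1)$. Every ray from $u_0$ within a small constant angle of $w-u_0$ therefore crosses $W$ in a segment on which $R$ takes all values in $[t-2c_2,t+2c_2]$, provided $c_2$ is small. On this segment the distance from $u_0$ is at least $c$, and the radial derivative of $R$ is at most $C$. The same holds for $W'$. Polar coordinates now give (ii), with $t$ in place of $t_1$.

Finally, divide $I_l$ into a bounded number of intervals of length at most $c_2$. One of them, $[t_1,t_2]$, satisfies (iii). Use the balls constructed for $t=t_1$.

{\bf Step 2.} We bound the positive terms in (\ref{signal}) from below. For a constant $0<c_3\le c_2/2$, call $(u,u')$ \emph{good} if
\[
u\in W,\qquad u'\in W',\qquad c_3\sigma\le R(u')-R(u)\le2c_3\sigma.
\]
For a good pair, (\ref{order}), (\ref{approx}) and (i) give
\[
cc_3\sigma-2\eta_0\le q_0(u)-q_0(u')\le Cc_3\sigma+2\eta_0.
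\]
Choose $c_3$ so that $Cc_3\le c_1/2$. Then (i) gives $q(u')-q(u)\ge c_1\sigma/2-2\eta_0$. If $M$ is large, both $q_0(u)-q_0(u')$ and $q(u')-q(u)$ exceed $2\eta\ge\eta\|u-u'\|$. So $(i,i')\in\mathcal S$ whenever $(U_i,U_{i'})$ is good.

Let $\bar\Psi(t)=\Psi((t\vee t_1)\wedge t_2)$, whose increments do not exceed those of $\Psi$. Put
\[
\varphi(u,u')=\{\bar\Psi(R(u'))-\bar\Psi(R(u))\}\mathbf 1\{(u,u')\text{ is good}\}\in[0,\Lambda].
\]
For $0<s\le c_2$, the function $t\mapsto\bar\Psi(t+s)-\bar\Psi(t)$ vanishes outside $[t_1-s,t_2]$ and has integral $s\Lambda$. This requires no continuity of $\Psi$. By (ii), for $i\ne i'$,
\[
\E\varphi(U_i,U_{i'})\ge c\int_{c_3\sigma}^{2c_3\sigma}s\Lambda\,ds\ge c\Lambda\sigma^2.
\]
By (\ref{ustat}), (\ref{Neta}) and (iii), the positive terms in (\ref{signal}) sum to at least $cN^2h^p\sigma^2$ outside a negligible event.

{\bf Step 3.} If $(i,i')\in\mathcal S$ gives a negative term, then $R_{i'}<R_i$. By (\ref{order}) and (\ref{approx}),
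\[
0>\wt g(U_i)-\wt g(U_{i'})>(\eta-\eta_0)\|U_i-U_{i'}\|.
\]
In case (a) this is impossible. In case (b), (\ref{thin}) gives $|R_i-R_{i'}|\le C\eta$. By {\bf P$'$}, the kernel
\[
|\Psi(R_i)-\Psi(R_{i'})|\,\mathbf 1\{|R_i-R_{i'}|\le C\eta\}
\]
is bounded by $Ch^p$. Its mean is at most $Ch^p\eta^2$, by the bound on the density of $R_i$ and the integral identity in Step 2. By (\ref{ustat}) and (\ref{Neta}), the negative terms have total size at most $CN^2h^p\eta^2$ outside a negligible event. In both cases, if $M$ is large,
\begin{align}\label{Sbound}
S(q)\ge cN^2h^p\sigma^2.
\end{align}

{\bf Step 4.} We have $T(q_0,q)-S(q)=\sum_i\nu_i(Y_i-r(X_i))$, where $\nu_i$ depends only on the design and $|\nu_i|$ is at most the number of pairs in $\mathcal S$ containing $i$. For $(i,i')\in\mathcal S$,
\[
0<q_0(U_i)-q_0(U_{i'})<v(U_{i'})-v(U_i)\le K|v|\,\|U_i-U_{i'}\|.
\]
By (\ref{approx}) and (\ref{thin}), this implies $|R_i-R_{i'}|\le C|v|$. Given $U_i$, the number of $i'\ne i$ with this last property is binomial with mean at most $CN\sigma$. By Chernoff's bound and (\ref{Neta}), $\max_i|\nu_i|\le CN\sigma$ outside a negligible event.

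Discard the negligible events of Steps 2--4 for all $q$ at once. They depend only on the design. For each remaining design, {\bf E} and (\ref{Sbound}) give
\begin{align}\label{test}
\PP(T(q_0,q)\le0\,|\,\text{design})\le\exp\Big(-\frac{S(q)^2}{4L\sum_i\nu_i^2}\Big)\le\exp(-cNh^{2p}\sigma^2)\le\exp(-c\sigma^2/\gamma^2).
\end{align}

{\bf Step 5.} Put $\zeta=M(\eta+\sqrt\tau\gamma)$, and sum (\ref{test}) over all $q$ with $|v|\ge\zeta$. The terms with $|v|>1$ contribute at most $n^Ce^{-c\ell^2}$, since $\gamma\le1/\ell$. The coefficients of $v$ lie in $(\eta/K)\mathbb Z$ and $\gamma\le\eta$, so for large $M$ the other terms contribute at most
\[
e^{-cM^2\tau/2}\sum_v\exp\{-c|v|^2/(2\eta^2)\}\le Ce^{-\tau}.
\]
By Lemma~\ref{select}, $|\wh q-q_0|<\zeta$ with probability at least $1-Ce^{-\tau}-n^{-3}$. On this event $\|\nabla\wh q-\nabla\wt g\|\le C\zeta$ on $\cB$. If $\wh u$ maximizes $\wh q$ over $\cB$, then (\ref{order}) gives
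\[
0\le\wh q(\wh u)-\wh q(u_0)\le\wt g(\wh u)-\wt g(u_0)+C\zeta\|\wh u-u_0\|\le-c\|\wh u-u_0\|^2+C\zeta\|\wh u-u_0\|.
\]
Thus $\|\wh u-u_0\|\le C\zeta$. Multiplying by $h$ completes the proof, since $h\gamma=\gamma_{n,h}^{(p-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assumption {\bf P} remains true when each $p_j$ is replaced by $p$. Condition on the first half of the sample, on the event $\Omega$. By Lemma~\ref{pilot} and (\ref{center}), $\wh m=m$ and $\|z_j-x_j\|\le h/\ell$ for all $j$. The windows $\cB(z_j,h)$ are disjoint, so $\wh\cM$ has $m$ elements. Apply Proposition~\ref{local} to each of the $m\le C$ modes.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
We may assume that $0$ is an interior point of $\cX$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $\cB(0,1/2)$ and supported in $\cB$. For $h\to0$, put $s=h^{\beta-1}=o(h)$ and
\[
g_0(x)=-\|x\|^2,\qquad g_1(x)=-\|x-s\chi(x/h)e_1\|^2.
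\]
With $y=x/h$, we have $g_1-g_0=2h^\beta y_1\chi(y)-h^{2\beta-2}\chi(y)^2$. The H\"older norm of order $\beta$ of this difference is bounded, and its $C^2$ norm is $o(1)$, uniformly over $\beta\in[\beta_0,\beta_1]$. So $g_0$ and $g_1$ are strongly concave. Their only critical points are $0$ and $se_1$ respectively, where they vanish.

Let $F(t)=\operatorname{sign}(t)|t|^{p/2}$ on a fixed compact interval containing $[-1,1]$ and the values of $g_0,g_1$ on $\cX^\delta$. Continue it with slope one outside. Both functions $r_i=F\circ g_i$ have $D(t)=t^p$ for $t\le1$, and they belong to $\mathcal R(\beta,p)$ if $L$ is large.

The difference $r_1-r_0$ vanishes for $\|x\|>h$. Its absolute value is at most $Cs^p$ for $\|x\|\le2s$, and at most $Cs\|x\|^{p-1}$ for $2s<\|x\|\le h$. Since $2p+d>2$, the laws of the sample satisfy
\begin{align}\label{KL}
\mathrm{KL}(\PP_{r_1}\|\PP_{r_0})=\frac n2\int(r_1-r_0)^2f\le Cns^2h^{2p+d-2}=Cnh^{2\beta+2p+d-4}.
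\end{align}
Take $h=(c\tau/n)^{1/(2\beta+2p+d-4)}$, with $c$ so small that (\ref{KL}) is at most $\tau$. For any test between two laws, one of the two error probabilities is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). The events $d_H(\wt\cM,\{0\})<s/2$ and $d_H(\wt\cM,\{se_1\})<s/2$ are disjoint, and $s=(c\tau/n)^{\rho(\beta,p)}$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{adaptp}}
\begin{proof}
Condition on the first half of the sample, on $\Omega$. Fix $j$, and write $p=p_j$ and $\tau_h=nh^{2\beta+2p+d-4}$. Let $h_*$ be the smallest dyadic number with $\tau_{h_*}\ge\tau$. For large $n$ it belongs to $\cH$.

For $h\in\cH$ with $h\ge h_*$, we have $\tau_h\ge\tau h/h_*\ge1$ and $\sqrt{\tau_h}\,\gamma_{n,h}^{(p)}=h^{\beta-2}\le\eta(h)$. So (\ref{cond}) holds, and (\ref{center}) gives $\|z_j-x_j\|\le h/\ell$. Apply Proposition~\ref{local} with $\tau_h$ in place of $\tau$. We obtain
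\[
\|\wh x_j(h)-x_j\|\le2C_1h\eta(h)\quad\text{for all }h\in\cH,\ h\ge h_*,
\]
except on an event of probability at most $C\sum_{i\ge0}e^{-2^i\tau}+C\ell n^{-3}\le Ce^{-\tau}$. Since $h\eta(h)$ is increasing, $h_*$ then satisfies (\ref{rule1}), so $\wh h_j\le h_*$. Using (\ref{rule1}) with $h=\wh h_j$ and $h'=h_*$,
\[
\|\wh x_j(\wh h_j)-x_j\|\le6C_1h_*\eta(h_*)\le C(\tau/n)^{\rho(\beta,p)}.
\]
A union bound over $j$, together with $\PP(\Omega^c)\le n^{-3}\le e^{-\tau}$, finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{adaptbeta}}
\begin{proof}
(1) Condition on the first half of the sample, on $\Omega$. This fixes $z_j$, $\eta_j$ and $\cH_j$. Write $p=p_j$. By {\bf P$'$} and (\ref{quad}), $r(x_j)-r(x)\asymp\|x-x_j\|^p$ near $x_j$.

Let $h\le b_0$ be dyadic with $nh^{d+2p}\ge\ell^{C_0}$. By (\ref{center}), $\|z_j-x_j\|\le h/\ell$, so $r(x_j)-\bar r(z_j,h^\flat)=o(h^p)$. By the bounds on counts in $\Omega$, at least half of the points in $\cB(z_j,h)$ lie outside $\cB(z_j,c'h)$, for a small dyadic constant $c'$. Hence $r(x_j)-\bar r(z_j,h)\asymp h^p$. The errors in (\ref{Omega}) at radii $h$ and $h^\flat$ are at most $C\ell^{1+d/2}(nh^d)^{-1/2}=o(h^p)$. Therefore
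\begin{align}\label{etaj}
A_j(h)\asymp h^p,\qquad\eta_j(h)\asymp\sqrt{\log\ell}\;\gamma_{n,h}^{(p)}.
\end{align}
At the smallest dyadic $h$ with $nh^{d+2p}\ge\ell^{C_0}$, this gives $\eta_j(h)\ge c\ell^{-C_0/2}>\ell^{-C_0}$. So every $h\in\cH_j$ satisfies $nh^{d+2p}\ge\ell^{C_0}$ and (\ref{etaj}).

By (\ref{etaj}), we can choose a dyadic $h_*\asymp(\log\ell/n)^{1/(2\beta+2p+d-4)}$ such that $\eta_j(h)\ge C_0h^{\beta-2}$ for all $h\in\cH_j$ with $h\le h_*$. For dyadic $h\in[h_*,b_0]$ we have $\gamma_{n,h}^{(p)}\le n^{-c}$, because $\beta\ge\beta_0>2$. Hence $h_*\in\cH_j$.

Condition (\ref{cond}) holds for $(h,\eta_j(h))$ whenever $h\in\cH_j$ and $h\le h_*$. There are at most $C\ell$ such $h$. By Proposition~\ref{local} with $\tau=2\log\ell$, with probability at least $1-C/\ell$,
\[
\|\wt x_j(h)-x_j\|\le Ch\eta_j(h)\quad\text{for all }h\in\cH_j,\ h\le h_*.
\]
Since $2p+d\ge2$, (\ref{etaj}) gives $h_*\eta_j(h_*)\le Ch\eta_j(h)$ for these $h$. So $h_*$ satisfies (\ref{rule2}) if $C_2$ is large, and $\wt h_j\ge h_*$. Using (\ref{rule2}) with $h=\wt h_j$ and $h'=h_*$,
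\[
\|\wt x_j(\wt h_j)-x_j\|\le(C_2+C)h_*\eta_j(h_*)\le C(\log\ell/n)^{\rho(\beta,p)}.
\]
A union bound over $j$ proves (1).

(2) For each $\beta\in[\beta_0,\beta_1]$, take the function $r_1$ from the proof of Theorem~\ref{lower} with $h=(c_4\log\ell/n)^{1/(2\beta+2p+d-4)}$, where $c_4>0$ is small. Its mode is $s(\beta)e_1$, with $s(\beta)=(c_4\log\ell/n)^{\rho(\beta,p)}$. By (\ref{KL}), its divergence from $\PP_{r_0}$ is at most $\frac15\log\ell$.

Because $2p+d>2$, the function $\rho(\cdot,p)$ is continuous and strictly increasing. Thus $\log s(\beta)$ covers an interval of length at least $c\ell$. We can therefore choose $J\ge c\ell$ values of $\beta$ for which consecutive values of $s$ have ratio $4$. The balls $\cB(se_1,s/2)$ for these values are disjoint.

Fano's inequality states that, if $J$ laws each have divergence at most $\kappa$ from a common law, then any rule for identifying the true one errs with probability at least $1-(\kappa+\log2)/\log J$ under one of them. Here this bound exceeds $1/2$ for large $n$. Hence $d_H(\cM,\wt\cM)\ge s(\beta)/2$ with probability at least $1/2$ for one of the chosen functions.
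\end{proof}

\end{document}
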